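# Model Selection and Averaging under a Learned Ordering: Visible Signals, Pilot Size, and Oracle Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle comparisons of model selection (MS) and model averaging (MA) over nested models take the covariate ordering as given, although it is often learned from data. We ask how much of the advantage of MA survives this step. We study Gaussian regression with $p\le n$ orthonormal covariates, ranked by their absolute estimated coefficients. The ranking uses either the estimation sample of size $n$ or an independent pilot sample of size $\kappa n$, with $\kappa$ bounded away from zero. The signal energy is bounded, and the oracle MS risk under the ideal ordering, roughly $s$ in noise units, satisfies $s\ge(\log n)^6$. For every such pilot size, we give necessary and sufficient conditions for the relative oracle gain of MA to be substantial or negligible. If $\kappa$ is bounded, or the estimation sample is reused, the gain is substantial exactly when a positive fraction of all $p$ coefficients lie near the noise level. When $p/s\to\infty$, we determine the largest possible gain, including its leading constant. It is $\{\log\log(p/s)/\log(p/s)\}^{1/2}$ for fixed $\kappa$, and it stays away from zero only if $\kappa$ is at least of order $\log(p/s)$.

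## 1 Introduction

### 1.1 Model selection and model averaging

Given nested regression models, MS reports one least squares fit, whereas MA reports a convex combination of the fits (Hansen, 2007). Peng and Yang (2022) compared the two oracle risks. They found a proportional improvement from MA for slowly decaying ordered coefficients and none for rapidly decaying ones. Xu and Zhang (2022) extended this comparison to general nested designs and errors.

G. Cui and Yang (2026) removed the decay conditions. Under the ideal ordering, they proved that the gain is substantial exactly when coefficients near the noise level carry a nonvanishing share of the oracle MS risk. These coefficients may form a vanishing fraction of all coefficients. For any other fixed ordering, they obtained the same criterion in terms of pooled blocks.

### 1.2 Learned orderings

In applications, the ordering has to come from somewhere. G. Cui and Yang (2026) rank the covariates in their data example by marginal correlation on a separate subsample. Ando and Li (2014) and Feng and Liu (2020) build candidates from marginal correlations and from solution paths. The blockwise criterion applies conditionally on an independently learned ordering, but its blocks are then random, and it does not say which signals retain a gain. This raises three questions.

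- *Which signals retain a substantial gain when the ordering is learned?*
- *How large can the gain be when most covariates are irrelevant?*
- *How much data must be spent on the ordering to preserve the gain?*

Several earlier results are related. B. Cui and Yang (2026) show that an adaptively constructed non-nested average improves on selection in orthogonal Gaussian designs when a positive fraction of the signals are at the noise scale. Peng (2025) studies the limits of attaining the all-subset MA oracle. Abramovich et al. (2006) and Guo, Weng and Maleki (2022) analyze thresholding over sparsity classes. That literature supplies the intuition that sparse signals below the detection threshold are lost, and our extremal examples are two-point configurations of the kind used there. Its guarantees concern worst-case risks, whereas we compare two oracles at the same signal.

The closest comparison at a fixed signal is Theorem 2 of Johnson et al. (2015). It states that soft thresholding at level $t$ is matched at every mean by some hard thresholding rule, within a factor $1+C/t$. We borrow their idea of pairing rules with equal risk at zero. An average over a learned ordering can realize any monotone shrinkage profile, however, so a bound for one family of rules is not enough.

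### 1.3 Our contributions

We work with orthonormal covariates and Gaussian errors, under Assumptions 1–3 below.

- *A characterization for every pilot size.* The gain is decided by the number of moderate coefficients that the pilot can detect, relative to the oracle risk (Theorem 1). For very large pilots, this recovers the criterion of G. Cui and Yang (2026). For a pilot of size comparable to $n$, or for same-sample ranking, it requires a positive fraction of all coefficients to be moderate (Corollary 1).

- *The exact largest gain for sparse signals.* Theorem 2 gives its first-order value jointly in the sparsity and the pilot size. A substantial gain requires the ordering sample to exceed the estimation sample by a factor of order $\log(p/s)$.

- *A sharp comparison with monotone shrinkage.* Every monotone shrinkage rule with small risk at zero is nearly matched by a single threshold, at all means simultaneously (Proposition 2).

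Section 2 gives the set-up. Sections 3 and 4 state the two theorems, Section 5 presents the tools behind them, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model set-up

Let
$$
\boldsymbol y=\boldsymbol\mu+\boldsymbol\epsilon,\qquad \boldsymbol\mu=\sqrt n\sum_{j=1}^{p}\theta_j\boldsymbol\phi_j,\qquad \boldsymbol\epsilon\sim \mathrm{Normal}(\boldsymbol 0,\sigma^2\boldsymbol I_n).
$$
Here $\sigma>0$ is fixed, $p\le n$, and the $\boldsymbol\phi_j$ are nonrandom and orthonormal. All other quantities may depend on $n$. In noise units,
$$
a_j=\sqrt n\,\theta_j/\sigma,\qquad Y_j=\boldsymbol\phi_j^{\mathsf T}\boldsymbol y/\sigma=a_j+Z_j ,
$$
with independent standard normal $Z_j$. The ordering is learned from statistics $X_1,\dots,X_p$ under one of two schemes.

- **(P) Independent pilot.** $X_j=\sqrt\kappa\,a_j+Z_j'$, where the $Z_j'$ are independent standard normal variables, independent of $\boldsymbol y$. These are the standardized coefficient estimates from an orthonormal pilot design of size $\kappa n$.
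- **(S) Same sample.** $X_j=Y_j$. In this case we put $\kappa=1$ and $Z_j'=Z_j$.

The $m$th model, $1\le m\le p$, contains the $m$ covariates with the largest $|X_j|$. For $\boldsymbol w$ in the unit simplex, let $\hat{\boldsymbol\mu}_{\boldsymbol w}$ be the weighted average of these least squares fits. It multiplies the coefficient of rank $k$ by $\gamma_k=\sum_{m\ge k}w_m$. Its conditional risk is
$$
\hat R(\boldsymbol w)=\sigma^{-2}\,\mathbb E\{\|\hat{\boldsymbol\mu}_{\boldsymbol w}-\boldsymbol\mu\|^2\mid X_1,\dots,X_p\}=\sum_{j=1}^p\ell(a_j,X_j,\gamma_{\mathrm{rank}(j)}),
$$
where
$$
\ell(a,x,\gamma)=\begin{cases}\gamma^2+(1-\gamma)^2a^2&\text{under (P)},\\ (\gamma x-a)^2&\text{under (S)}.\end{cases}
$$
Let $\hat R_{\rm MA}$ and $\hat R_{\rm MS}$ be the minima of $\hat R$ over the simplex and over its vertices. The relative oracle gain is
$$
G_n=1-\hat R_{\rm MA}/\hat R_{\rm MS}.
$$
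Under (P), this is the gain $G_{n,A}$ of G. Cui and Yang (2026), evaluated at the learned ordering. Under (S), $\hat R$ is the realized loss, so $\hat R_{\rm MA}$ bounds from below the loss of every data-driven choice of weights.

We call the gain *substantial* if $\Pr(G_n\ge\delta)\to1$ for some $\delta>0$, and *negligible* if $G_n\to_p0$.

## 3 Improvability under a learned ordering

### 3.1 Main results

Define
$$
s=\sum_{j=1}^p\min(a_j^2,1).
$$
This is within one of the oracle MS risk under the ideal ordering, in noise units.

**Assumption 1.** $\sum_j\theta_j^2=O(1)$.

**Assumption 2.** $s\ge(\log n)^6$.

**Assumption 3.** $\kappa\ge\kappa_0$ for a constant $\kappa_0\in(0,1]$.

Assumption 1 is the usual energy bound. Assumption 2 makes the random oracle risks concentrate, and we have not optimized its exponent. Assumption 3 allows the pilot to be any fixed fraction of the estimation sample, or arbitrarily larger.

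Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Define the *detection level* $t_n\ge0$ by
$$
2p\,\bar\Phi(t_n)=s .
$$
Thus $p$ pure-noise statistics exceed $t_n$ in absolute value $s$ times on average. We have $t_n^2\le2\log(p/s)$, and the two sides are asymptotically equivalent when $p/s\to\infty$. For $c>1$, define the *moderate* and the *visible moderate* coefficients by
$$
B_n(c)=\{j:1/c\le a_j^2\le c\},\qquad D_n(c)=\{j\in B_n(c):\sqrt\kappa\,|a_j|\ge t_n-c\}.
$$

**Theorem 1.** *Under Assumptions 1–3 and either scheme:*

*(i) the gain is substantial if and only if $\liminf_n|D_n(c)|/s>0$ for some fixed $c>1$;*

*(ii) the gain is negligible if and only if $|D_n(c)|/s\to0$ for every fixed $c>1$.*

If $\kappa/t_n^2\to\infty$, then eventually $D_n(c)=B_n(c)$, and we recover the risk-share criterion for the ideal ordering. For pilots of realistic size, the denominator changes.

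**Corollary 1.** *Suppose Assumptions 1–3 hold, and consider (S), or (P) with bounded $\kappa$. The gain is substantial if and only if $\liminf_n|B_n(c)|/p>0$ for some $c>1$. It is negligible if and only if $|B_n(c)|/p\to0$ for every $c>1$.*

A learned ordering mixes sparse moderate coefficients with a much larger number of irrelevant ones. Any appreciable weight on that part of the path then costs more variance than it removes bias.

### 3.2 Signal composition and pilot size

**Example 1 (Polynomial decay).** Let $\theta_j=j^{-\alpha}$ with $\alpha>1/2$, and let $p\ge m_n=(n/\sigma^2)^{1/(2\alpha)}$. Then $s\asymp m_n$, and the gain is substantial under the ideal ordering.

If $t_n\le C\sqrt\kappa$ with $C\ge1$, the indices with $C^2\le a_j^2\le2C^2$ are visible, and their number is of order $m_n$. If $t_n^2/\kappa\to\infty$, every $D_n(c)$ is eventually empty. Hence the gain under the learned ordering is substantial if and only if
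$$
\log(p/m_n)=O(\kappa).
$$
For bounded $\kappa$, the covariate list must already have the right length up to a constant factor. For $p\asymp n$, the pilot needs order $n\log n$ observations.

**Example 2 (Three signal groups).** Example 1 of G. Cui and Yang (2026) has $\lfloor n^{1/2}\rfloor$ coefficients with $a_j^2=1$, at most as many strong ones, and $\lfloor n^{3/4}\rfloor$ weak ones. Its ideal-order gain tends to $1/4$ or $1/2$. Here $s\asymp n^{1/2}$ and $t_n^2\sim\frac12\log n$. The gain under the learned ordering is therefore negligible if $\limsup\kappa/\log n<1/2$ and substantial if $\liminf\kappa/\log n>1/2$.

## 4 The largest gain for sparse signals

Define
$$
\psi_\kappa(t)=\max\left\{\frac{\sqrt{2\log(2+t^2/\kappa)}}{t},\ \frac{\kappa}{\kappa+t^2}\right\},\qquad \Psi_n=\min\{\psi_\kappa(t_n),1/2\}.
$$

**Theorem 2.** *Consider either scheme, and let $p/s\to\infty$.*

*(i) Under Assumptions 1–3, $G_n\le\{1+o_p(1)\}\Psi_n$.*

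*(ii) Let $p\le n$, integers $s$ and pilot ratios $\kappa$ satisfy Assumptions 2 and 3. There is a signal with $s$ equal nonzero coefficients, all with $a_j\ge1$, that satisfies Assumption 1 and has $G_n=\{1+o_p(1)\}\Psi_n$.*

Write $L=\log(p/s)$. Under (S), or under (P) with fixed $\kappa$,
$$
\Psi_n\sim\sqrt{\frac{\log L}{L}} .
$$
If instead $\kappa/L\to\varrho\in[0,\infty]$, then
$$
\Psi_n\to\min\left\{\frac{\varrho}{\varrho+2},\frac12\right\},
$$
where the value at $\varrho=\infty$ is $1/2$. The fixed-order ceiling of one half is therefore reached once the pilot has about $2n\log(p/s)$ observations, and not before.

**Remark 1.** The two terms of $\psi_\kappa$ have different sources. The second comes from shrinking coefficients that the pilot clearly detects. The first comes from smoothing the cutoff for coefficients just above the detection level. It vanishes very slowly, so the theorem does not rule out a useful gain at moderate values of $p/s$.

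## 5 Reduction to scalar shrinkage rules

A *rule* is a nondecreasing function $\gamma:[0,\infty)\to[0,1]$. Put
$$
r(a;\gamma)=\mathbb E\,\ell(a,X,\gamma(|X|)),\qquad R(\gamma)=\sum_jr(a_j;\gamma),
$$
where $X\sim\mathrm{Normal}(\sqrt\kappa a,1)$. For the threshold rule $\gamma=\mathbf 1_{(t,\infty)}$, $t\in[0,\infty]$, write $r(a;t)$ and $R(t)$. Define
$$
R_{\rm MA}=\min_\gamma R(\gamma),\qquad R_{\rm MS}=\min_tR(t),\qquad \bar G_n=1-R_{\rm MA}/R_{\rm MS}.
$$
The minima exist by Helly's selection theorem and dominated convergence.

**Proposition 1 (Deterministic equivalents).** *Under Assumptions 1–3, both $\hat R_{\rm MA}/R_{\rm MA}$ and $\hat R_{\rm MS}/R_{\rm MS}$ equal $1+O_p\{(\log n)^{-1/2}\}$. Hence $G_n=\bar G_n+O_p\{(\log n)^{-1/2}\}$.*

**Proposition 2 (One threshold for all means).** *Under either scheme, as $t\to\infty$,*
$$
r(a;\gamma)\ge\bigl[1-\{1+o(1)\}\psi_\kappa(t)\bigr]\,r(a;t),
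$$
*uniformly over $a\in\mathbb R$, $\kappa_0\le\kappa\le2t^2$, and rules $\gamma$ with $r(0;\gamma)=r(0;t)$.*

Under (S), Proposition 2 concerns all estimators $\gamma(|Y|)Y$ of a normal mean with monotone $\gamma$. At no mean does such an estimator improve on the hard threshold with the same null risk by more than a fraction $\{2+o(1)\}\sqrt{\log t}/t$. The proof of Theorem 2(ii) shows that the constant 2 is sharp. In particular, the order $1/t$ of Johnson et al. (2015) for soft thresholding does not extend to the whole class.

## 6 Conclusion

In orthonormal Gaussian regression, under Assumptions 1–3, a substantial oracle gain from nested averaging requires moderate coefficients that the ordering can locate. When they are sparse, locating them takes more data than estimating them, by a factor of order $\log(p/s)$. Without a larger pilot or prior knowledge, the gain is substantial only when they are dense.

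Two extensions remain open. For correlated covariates, reordering also changes the orthogonalized coefficients, and our scalar reduction does not apply. For non-Gaussian coefficient errors, a different tail would change the detection level, and the proof of Proposition 2 uses the Gaussian tail throughout.

## Appendix A. Preliminaries

By symmetry we take $a\ge0$, and we write $b=\sqrt\kappa\,a$. Constants $C$ and $c'$ are positive and depend only on $\kappa_0$ and on constants in the hypotheses at hand. We use the log-concavity of $\bar\Phi$, the bound $\varphi(x)\le(x_++1)\bar\Phi(x)$, and $\bar\Phi(x)\le\varphi(x)/x$ for $x>0$.

The density of $|X|$ is
$$
k_a(x)=\varphi(x-b)+\varphi(x+b)=2\varphi(x)e^{-b^2/2}\cosh(bx).
$$
Define
$$
\begin{aligned}
&\text{(P):}&& u_a=a^2k_a, && v_a=k_a;\\
&\text{(S):}&& u_a=ax\tanh(ax)\,k_a, && v_a=x^2k_a-u_a=-xk_a'.
\end{aligned}
$$
Let $U_a(t)=\int_0^tu_a$ and $V_a(t)=\int_t^\infty v_a$. Then $U_a(\infty)=a^2$ and $V_a(0)=1$. Moreover, $V_a(t)=\Pr(|X|>t)$ under (P), and $V_a(t)=\Pr(|X|>t)+tk_a(t)$ under (S). In both cases $V_a\ge0$ and $v_0\ge0$.

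Expanding the square gives
$$
r(a;\gamma)=\int_0^\infty\{\gamma^2v_a+(1-\gamma)^2u_a\}\,dx,\qquad r(a;t)=V_a(t)+U_a(t).\tag{A.1}
$$
Put $\tau_g=\inf\{x:\gamma(x)>g\}$. Since $\gamma^2=\int_0^\gamma2g\,dg$ and $(1-\gamma)^2=\int_\gamma^12(1-g)\,dg$, we have the layer-cake form
$$
r(a;\gamma)=\int_0^1\{2gV_a(\tau_g)+2(1-g)U_a(\tau_g)\}\,dg.\tag{A.2}
$$

**Lemma 1.**

*(a) For $a>0$, the ratios $v_a/u_a$ and $u_a/v_0$ are nondecreasing, and $v_a\ge-u_a$. With $\eta=V_a(t)/\{a^2-U_a(t)\}$ and $\eta'=\{V_a(t)-1\}_+/U_a(t)$,*
$$
V_a(t)-V_a(x)\le\begin{cases}\eta\,\{U_a(x)-U_a(t)\},&x\ge t,\\ \eta'\{U_a(t)-U_a(x)\},&x\le t.\end{cases}
$$

*(b) For every rule, $\int\gamma^2v_a\ge r(0;\gamma)$ and $r(a;\gamma)\ge a^2/(1+a^2)$.*

*(c) For $t\ge2$ and $0\le x\le t$, $V_0(x)\ge V_0(t)e^{t(t-x)/4}$.*

*(d) Let $t\ge c_0\sqrt\kappa$ for a constant $c_0>0$, and put $\omega=C(1+t)^5e^{-t^2/8}$. Then*
$$
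r(a;t)\le\begin{cases}V_0(t)+(1+\omega)a^2,&b\le t/2,\\ C(1+t^2/\kappa),&t/2<b<2t,\\ 1+\omega,&b\ge2t.\end{cases}
$$

*Proof.* (a) Under (P), the ratios are $a^{-2}$ and $a^2e^{-b^2/2}\cosh(bx)$. Under (S), they are $x/\{a\tanh(ax)\}-1$ and $ae^{-a^2/2}\sinh(ax)/x$. All are nondecreasing, and the first ratio is at least $-1$. For the inequalities, compare the $u_a$-weighted average of $v_a/u_a$ over $[t,x]$ with that over $[t,\infty)$, and the average over $[x,t]$ with that over $[0,t]$.

(b) For $a>0$, the function $v_a-v_0$ changes sign once, from negative to positive. This is clear under (P). Under (S),
$$
\frac{v_a(x)}{v_0(x)}-1=-1+e^{-a^2/2}\sum_{i\ge0}\frac{(ax)^{2i}}{(2i)!}\Bigl(1-\frac{a^2}{2i+1}\Bigr),
$$
and the coefficients of this power series change sign once, from negative to positive. Since $\int(v_a-v_0)=0$, we obtain $V_a\ge V_0$. The first claim follows from $\int\gamma^2v_a=\int_0^12gV_a(\tau_g)\,dg$.

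Part (a) at $t=0$ gives $V_a\ge1-U_a/a^2$. The integrand in (A.2) is thus at least $2\min\{g,(1-g)a^2\}$, whose integral is $a^2/(1+a^2)$.

(c) The hazard $v_0(x)/V_0(x)$ is at least $x$ under (P), and at least $x^3/(1+x^2)\ge x-1/2$ under (S). Integrate it over $[x,t]$.

(d) The quantity $V_a(t)$ is an even function of $b$. Its second derivative is at most $C(1+t)^3\varphi(t/2)$ for $|b|\le t/2$. Together with $b^2\le t^2a^2/c_0^2$ and $U_a\le a^2$, this gives the first case. For the second, use $U_a\le a^2$, with $V_a(t)\le1$ under (P) and $V_a(t)\le1+t$ under (S). For the third, use $V_a(t)\le1+2t\varphi(t)$ and $U_a(t)\le a^2\bar\Phi(b/2)\le Ce^{-t^2/4}$. ∎

Summing (d) over the coefficients gives
$$
R(t)\le pV_0(t)+C(1+t^2/\kappa)s\qquad(t\ge c_0\sqrt\kappa).\tag{A.3}
$$
We have $pV_0(t_n)=s$ under (P), and $pV_0(t_n)\le C(1+t_n^2)s$ under (S). Taking $t=\max(t_n,\sqrt\kappa)$ in (A.3) and using (b), we get
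$$
s/2\le R_{\rm MA}\le R_{\rm MS}\le C(1+t_n^2/\kappa)s.\tag{A.4}
$$
Finally, for large $t$,
$$
\psi_\kappa(t)\ge\sqrt{\log t}\,/\,t.\tag{A.5}
$$
To see this, use the first term of $\psi_\kappa$ when $\kappa\le t^{3/2}$, and the second otherwise.

## Appendix B. Proof of Proposition 2

It suffices to treat an arbitrary sequence of $(t,\kappa,a,\gamma)$, passing to subsequences when convenient. Put
$$
q=6\sqrt{\log t},\qquad h=b-t,\qquad \lambda=t^2/\kappa,\qquad d=\sqrt{2\log(2+\lambda)}.
$$
By (A.5), a relative error of order $1/t$ is $o(\psi_\kappa(t))$.

Let $\xi_g=t(\tau_g-t)$. Since $g^2V_0(\tau_g)\le r(0;\gamma)=V_0(t)$, Lemma 1(c) bounds its negative part by
$$
\xi_g^-\le8\log(1/g).\tag{B.1}
$$
The same argument gives $\gamma(t-1)\le e^{-t/8}$.

**Case 1: $h\le-q$.** The second-derivative argument of Lemma 1(d) gives
$$
V_a(t)-V_0(t)\le Cb^2t^3\varphi(q)\le a^2/t.
$$
Since $u_a\le a^2(1+x^2)k_a$, we also have
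$$
a^2-U_a(t-1)\le Ca^2t^2\varphi(q-1)\le a^2/t.
$$
Thus $r(a;t)\le V_0(t)+(1+1/t)a^2$. By (A.1) and Lemma 1(b),
$$
r(a;\gamma)\ge V_0(t)+(1-e^{-t/8})^2U_a(t-1)\ge V_0(t)+(1-2/t)a^2 .
$$
Hence $r(a;\gamma)\ge(1-3/t)\,r(a;t)$.

**Case 2: $h\ge q$.** Here
$$
r(a;t)\le1+2t\varphi(q)+a^2\bar\Phi(h)\le1+1/t.
$$
Lemma 1(b) and $a^2\ge\lambda$ give $r(a;\gamma)\ge1-\kappa/(\kappa+t^2)$, which proves the claim.

**Case 3: $|h|<q$.** Now $a^2\sim\lambda$. Abbreviate $U=U_a(t)$, $V=V_a(t)$, $r=U+V$, $u=u_a(t)$ and $u^*=\sup_{x\le t}u_a(x)$.

*Local estimates.* Uniformly for $|x-t|\le2q$, we have $u_a(x)\sim a^2\varphi(x-b)$. For all $x\le t$, we have $u_a(x)\le\{1+o(1)\}a^2k_a(x)$. Consequently,
$$
u\sim a^2\varphi(h),\qquad U\sim a^2\bar\Phi(h),\qquad u_a(t+\xi/t)\sim u,\tag{B.2}
$$
the last uniformly for bounded $\xi$. We claim that
$$
u\le\{1+o(1)\}\,d\,U+Cr,\qquad u^*\le\{1+o(1)\}u+Cr.\tag{B.3}
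$$
If $h\le d$, the first bound follows from $\varphi(h)\le(d+1)\bar\Phi(h)$. If $h>d$, then $u\le Ca^2\varphi(d)\le C$, while $r\ge V\ge1/2$. For the second bound, $u^*\le\{1+o(1)\}u$ when $h\ge0$, and $u^*\le Ca^2\le CU$ when $h<0$.

Let $\eta$ and $\eta'$ be as in Lemma 1(a). Under (P), $\eta=a^{-2}$ and $\eta'=0$. Under (S),
$$
\eta\to0,\qquad\eta'\to0,\qquad\eta V\le Cr/t.\tag{B.4}
$$
Indeed, $V-1\le2t\varphi(h)$ and (B.2) give $\eta'\le C(q+1)/t$. Also,
$$
V\le Ct(1+h^-)\bar\Phi(-h),\qquad a^2-U\ge t^2\bar\Phi(-h)/2,
$$
so $\eta\le C(1+h^-)/t$. This gives $\eta V\le Cr/t$ when $h\ge0$. When $h<0$, we instead use $\eta V\le1+t\le CU/t$.

*Comparison at each level.* Put $\Delta_g=U_a(\tau_g)-U$. By (A.2), $r(a;\gamma)-r=\int_0^1E_g\,dg$, where
$$
E_g=2g\{V_a(\tau_g)-V\}+2(1-g)\Delta_g.
$$
If $\tau_g\ge t$, Lemma 1(a) gives $E_g\ge2(1-g-g\eta)\Delta_g$, with $0\le\Delta_g\le V/\eta$. If $\tau_g<t$, it gives $E_g\ge-2(1-g+\eta')u^*\xi_g^-/t$. Since $\int_0^12(g+g\eta-1)_+\,dg=\eta^2/(1+\eta)$,
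$$
r-r(a;\gamma)\le\frac{\eta V}{1+\eta}+\frac{u^*}{t}\int_0^12(1-g+\eta')\xi_g^-\,dg-\int_0^12(1-g-g\eta)_+\Delta_g^+\,dg.\tag{B.5}
$$
If $\lambda$ stays bounded, then (B.1) and (B.3) bound the second term by $Cr/t$, and we drop the third.

Suppose instead that $\lambda\to\infty$, so that $\eta\to0$. Fix $K$, and let $\zeta_g$ be $\xi_g$ clipped to $[-K,K]$. By (B.2), $\Delta_g^+\ge\{1-o(1)\}u\zeta_g^+/t$. By (B.1), $\int_0^1(\xi_g^--\zeta_g^-)\,dg\le8e^{-K/8}$. The last two terms of (B.5) therefore sum to at most
$$
\frac ut\Bigl\{-\int_0^12(1-g)\zeta_g\,dg+16e^{-K/8}+o(1)\Bigr\}+\frac{Cr}{t},\tag{B.6}
$$
with $C$ independent of $K$.

*The null-risk constraint.* We have $V_0(t+\xi/t)/V_0(t)\to e^{-\xi}$ uniformly for bounded $\xi$, and $V_0$ is decreasing. Hence
$$
e^{-\zeta_g}\le\{1+o(1)\}V_0(\tau_g)/V_0(t)+e^{-K}.
$$
Since $\int_0^12gV_0(\tau_g)\,dg=V_0(t)$, it follows that
$$
\int_0^12ge^{-\zeta_g}\,dg\le1+e^{-K}+o(1).
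$$
For every real $\zeta$,
$$
(1-g)\zeta+ge^{-\zeta}\ge(1-g)\Bigl(1+\log\frac g{1-g}\Bigr).
$$
The right side integrates to zero over $(0,1)$, because
$$
\int_0^12(1-g)\log\frac g{1-g}\,dg=-1.\tag{B.7}
$$
Thus $-\int_0^12(1-g)\zeta_g\,dg\le1+e^{-K}+o(1)$.

Insert this in (B.6), let $K\to\infty$, and use (B.3). For both behaviors of $\lambda$, we obtain
$$
r-r(a;\gamma)\le\frac{\eta}{1+\eta}V+\{1+o(1)\}\frac dt\,U+\frac{Cr}t .
$$
Under (P), $\eta/(1+\eta)\sim\kappa/(\kappa+t^2)$. Under (S), the first term is at most $Cr/t$ by (B.4). Since $r=U+V$, the right side is at most $\{1+o(1)\}\psi_\kappa(t)\,r$. ∎

## Appendix C. Proof of Theorem 2

Since $t_n\to\infty$ and $t_n^2\le2\log n$, (A.5) gives $(\log n)^{-1/2}=o(\Psi_n)$. By Proposition 1, it is enough to bound $\bar G_n$.

### C.1 Upper bound

If $\kappa>t_n^2$, then for large $n$ the scheme is (P) and $\Psi_n=1/2$. Proposition 3 of G. Cui and Yang (2026) states that the gain is at most $1/2$ under every fixed ordering. Applying it conditionally on the pilot proves (i) in this case.

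Now let $\kappa\le t_n^2$, and let $\gamma$ attain $R_{\rm MA}$. Lemma 1(b) and (A.4) give
$$
r(0;\gamma)\le R_{\rm MA}/p\le C(1+t_n^2)\bar\Phi(t_n).
$$
If $r(0;\gamma)=0$, then $\gamma=0$ and $\bar G_n=0$. Otherwise define $t$ by $V_0(t)=r(0;\gamma)$. The last display implies $t\ge\{1-o(1)\}t_n$.

Sum Proposition 2 over the coefficients, and use $R(t)\ge R_{\rm MS}$. The function $\psi_\kappa$ is decreasing and satisfies $\psi_\kappa(xt)\le x^{-2}\psi_\kappa(t)$ for $x\le1$. Hence
$$
\bar G_n\le\{1+o(1)\}\psi_\kappa(t_n).\tag{C.1}
$$

### C.2 Lower bound

Take $s$ coefficients equal to $a\ge1$ and the others zero. Both choices below have $a^2\le Ct_n^2$. Therefore $sa^2\le Cs\log(p/s)\le Cn$, and Assumption 1 holds.

**The second term of $\psi_\kappa(t_n)$ is the larger.** For large $n$, the scheme is then (P). Put
$$
q=6\sqrt{\log t_n},\qquad t=t_n+q,\qquad b=\max\{\sqrt\kappa,\ t_n+2q\}.
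$$
Under (P), $r(a;x)\ge\min(a^2,1)$ for every threshold $x$, so $R_{\rm MS}\ge s$. The rule $\gamma=a^2(1+a^2)^{-1}\mathbf 1_{(t,\infty)}$ has
$$
\frac{R(\gamma)}s\le\frac{\bar\Phi(t)}{\bar\Phi(t_n)}+\frac{a^2}{1+a^2}+a^2\bar\Phi(b-t)=\frac{a^2}{1+a^2}+o(1/t_n).
$$
Hence $\bar G_n\ge(1+a^2)^{-1}-o(1/t_n)=\{1-o(1)\}\Psi_n$.

**The first term is the larger.** Then $\lambda_n=t_n^2/\kappa\to\infty$. Put
$$
\rho=(p-s)/s,\qquad h^2=2\log\lambda_n-4\log\log\lambda_n,\quad h>0.
$$
For $t\in[t_n/2,2t_n]$ and $b=t+h$, we have $\log\{u_a(t)/v_0(t)\}=t^2/2+O(\log t_n)$. Also $\log\rho\sim t_n^2/2$. By continuity, we can choose $t\sim t_n$ such that
$$
u:=u_a(t)=\rho v_0(t).
$$
The local estimates of Case 3 in Appendix B apply, and $u\asymp(\log\lambda_n)^2$.

Let $F(x)=R(x)/s=\rho V_0(x)+V_a(x)+U_a(x)$. We have $\rho V_0(t)\sim u/t$, $V_a(t)\le1+O(u/t)$ and $U_a(t)\sim u/h\to\infty$. Thus $F(t)\sim u/h$.

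For $x=t+\xi/t$, uniformly over bounded $\xi$,
$$
u_a(x)/u\to1,\qquad v_a(x)/u\to0,\qquad\rho v_0(x)/u\to e^{-\xi}.\tag{C.2}
$$
Since $F'=u_a-v_a-\rho v_0$, this gives
$$
\frac tu\{F(t+\xi/t)-F(t)\}\to\xi+e^{-\xi}-1\ge0.
$$
We next exclude distant thresholds, using Lemma 1(a).

- For $x\le t-1/t$, we have $\rho v_0\ge\{e-o(1)\}u_a$ and $u_a-v_a\le2u_a$. Hence $F'(x)<0$.
- For $x\ge t_1=t+1/t$, we have $\rho v_0\le\{e^{-1}+o(1)\}u_a$. The slope $\eta$ at $t_1$ tends to zero, by (B.4) under (S) and by $\eta=a^{-2}$ under (P). Hence $F(x)-F(t_1)\ge\{1-e^{-1}-o(1)\}\{U_a(x)-U_a(t_1)\}\ge0$.

It follows that $R_{\rm MS}/s=F(t)-o(u/t)$.

Now take the rule with $\tau_g=t+\zeta_g/t$, where $\zeta_g$ is $\log\{g/(1-g)\}$ clipped to $[-K,K]$. By (A.2) and (C.2),
$$
\frac tu\Bigl\{\frac{R(\gamma)}s-F(t)\Bigr\}\to\int_0^1\{2(1-g)\zeta_g+2g(e^{-\zeta_g}-1)\}\,dg .
$$
By (B.7) and dominated convergence, this integral tends to $-1$ as $K\to\infty$. Therefore
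$$
\bar G_n\ge\{1-o(1)\}\frac{u/t}{u/h}=\{1-o(1)\}\Psi_n .
$$
Together with part (i), this proves (ii). ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

By Proposition 1, we may replace $G_n$ by $\bar G_n$. We prove the two sufficiency statements, which remain valid along subsequences.

The converses then follow. If the condition in (ii) fails, the condition in (i) holds along a subsequence. If the condition in (i) fails, a diagonal argument yields a subsequence along which the condition in (ii) holds, because $D_n(c)$ increases with $c$.

### D.1 Negligible gain

Suppose $|D_n(c)|/s\to0$ for every $c$. If $t_n^2/\kappa\to\infty$, then (C.1) gives $\bar G_n\to0$. Passing to subsequences, we may thus assume $t_n\le C\sqrt\kappa$. By (A.4), $R_{\rm MS}\asymp s$.

Choose $c=c_n\to\infty$ so slowly that $c|D_n(c)|=o(s)$, and put $t=\sqrt{c\kappa}/2$. Call index $j$

- *strong* if $a_j^2>c$;
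- *weak* if $a_j^2<1/c$;
- *hidden* if $j\in B_n(c)\setminus D_n(c)$.

Let $Q$ be the number of strong indices plus the sum of $a_j^2$ over the weak and hidden ones.

For large $n$, strong indices have $b_j\ge2t$, while weak and hidden ones have $b_j\le t/2$. Also $t\to\infty$ and $t\ge2t_n$, so $pV_0(t)=o(s)$. Lemma 1(d) gives
$$
R_{\rm MS}\le pV_0(t)+\{1+o(1)\}Q+Cc|D_n(c)|=\{1+o(1)\}Q+o(s).
$$

Let $\gamma$ attain $R_{\rm MA}$. By Lemma 1(b), a strong index contributes at least $1-o(1)$ to $R(\gamma)$, and a weak index at least $\{1-o(1)\}a_j^2$.

Hidden indices exist only if $t_n>c$, which for large $n$ forces scheme (P). In that case $p\,r(0;\gamma)\le Cs$ implies
$$
\gamma(t_n-c/2)^2\le C\,\frac{\bar\Phi(t_n)}{\bar\Phi(t_n-c/2)}\le2C\,\bar\Phi(c/2)\to0 .
$$
A hidden index satisfies $|X_j|\le t_n-c/2$ with probability at least $1-2\bar\Phi(c/2)$. It therefore also contributes at least $\{1-o(1)\}a_j^2$. Thus $R_{\rm MA}\ge\{1-o(1)\}Q$, and $\bar G_n\to0$.

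### D.2 Substantial gain

Suppose $|D_n(c)|\ge\delta s$ for fixed $c$ and $\delta$. Then $t_n\le c+\sqrt{c\kappa}\le C\sqrt\kappa$, so $R_{\rm MS}\le Cs$. Let $t^*$ attain $R_{\rm MS}$. In this subsection, $U,V,u,v$ denote the sums of $U_{a_j},V_{a_j},u_{a_j},v_{a_j}$ over $j$, and $u(J)=\int_Ju$.

We perturb the threshold rule at $t^*$ in one of two ways, each of which preserves monotonicity. By (A.1):

- Raising it to $\beta$ on $J=(x,t^*]$ lowers the risk by $2\beta u(J)-\beta^2(u+v)(J)$.
- Lowering it to $1-\beta$ on $J=(t^*,x']$ lowers the risk by $2\beta v(J)-\beta^2(u+v)(J)$.

It suffices to find one such $J$ for which the linear coefficient is at least $c's$ and $(u+v)(J)\le Cs$. A small fixed $\beta$ then gives $\liminf\bar G_n>0$.

**Scheme (P).** Put
$$
x=\max\{t_n,\tfrac12\sqrt{\kappa/c}\},\qquad x'=x+\sqrt{c\kappa}+1.
$$
Both are of order $\sqrt\kappa$, so (A.3) gives $V(x)+U(x')\le Cs$. Each $j\in D_n(c)$ has $x-c\le b_j\le x'-1$. Hence $\Pr(x<|X_j|\le x')\ge\varphi(c+1)$.

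At least half of this total mass lies on one side of $t^*$. If it lies below, take $J=(x,t^*]$. Then $u(J)\ge c's$ and $(u+v)(J)\le U(t^*)+V(x)\le Cs$. If it lies above, take $J=(t^*,x']$. Then $v(J)\ge c's$ and $(u+v)(J)\le U(x')+V(t^*)\le Cs$.

**Scheme (S).** Now $t_n$ is bounded, so $s\asymp p$ and $|D_n(c)|\ge c'p$. Hence there is a constant $\pi_0\in(0,1)$ with $\sum_j\Pr(|Y_j|\le1)\ge\pi_0p$.

If $t^*\ge\pi_0/4$, take $J=(0,t^*]$. The indices in $D_n(c)$ give $u(J)\ge c'p$, and $(u+v)(J)\le U(t^*)+p\le Cp$.

If $t^*<\pi_0/4$, then $V(t^*)\ge(1-\pi_0/4)p$, because $k_a\le1$. Put $K=e^{4/\pi_0}$. Since
$$
\int_1^K\sum_jxk_{a_j}(x)\,\frac{dx}x\le p,
$$
some $x'\in[1,K]$ has $\sum_jx'k_{a_j}(x')\le\pi_0p/4$. Then $V(x')\le(1-3\pi_0/4)p$. For $J=(t^*,x']$, we get $v(J)\ge\pi_0p/2$ and $(u+v)(J)\le K^2p$. ∎

### D.3 Proof of Corollary 1

Let $\kappa$ be bounded. If $D_n(c)\ne\varnothing$, then $t_n\le C$, so $s\ge c'p$. Hence $|D_n(c)|/s\le C|B_n(c)|/p$ for all $n$.

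Conversely, if $|B_n(c)|\ge\delta p$, then $s\ge\delta p/c$ and $t_n\le C$. For $\tilde c=\max(c,C)$, we get $B_n(c)\subseteq D_n(\tilde c)$, and so $|D_n(\tilde c)|/s\ge\delta$. Apply Theorem 1. ∎

## Appendix E. Proof of Proposition 1

Put $\varepsilon=(\log n)^{-1/2}$ and $H=4\sqrt{\log n}$. Let $\Omega$ be the event that all $|Z_j|$ and $|Z_j'|$ are at most $H$, so that $\Pr(\Omega)\to1$. For a rule $\gamma$, write
$$
\hat R(\gamma)=\sum_j\ell(a_j,X_j,\gamma(|X_j|)).
$$
The $|X_j|$ are almost surely distinct. Weight vectors therefore correspond to rules that equal one at $\max_j|X_j|$, and single models to such threshold rules. On $\Omega$, imposing this constraint costs at most $H^2=o(\varepsilon s)$. We may thus minimize $\hat R$ over all rules for MA, and over all threshold rules for MS.

**Step 1: Truncation.** Consider the disjoint windows $[T-H,T+H]$ with
$$
T=(1+\sqrt\kappa)H/\varepsilon+3iH,\qquad i=1,\dots,\lceil1/\varepsilon\rceil .
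$$
An index with $b_j$ in any window has $a_j\ge1$, and there are at most $s$ such indices. Fix a window containing at most $\varepsilon s$ of them.

Indices with $b_j\le T+H$ have $a_j\le C\log n$. Choose $M=C(\log n)^2\ge H^2$ so that their loss is at most $M$ whenever $|Z_j|\le H$. Let $r^M$ and $R^M$ be the risks with $\ell$ replaced by $\min(\ell,M)$, and put $\gamma^T=\max(\gamma,\mathbf 1_{(T,\infty)})$. We claim that, for every rule,
$$
R(\gamma^T)\le(1+C\varepsilon)R^M(\gamma)+C\varepsilon s.\tag{E.1}
$$
There are three kinds of index.

- If $b<T-H$, the two rules agree at $|X|$ and no truncation occurs unless a noise variable exceeds $H$. Hence $r(a;\gamma^T)\le r^M(a;\gamma)+O(n^{-2})$.
- If $b$ is in the window, use $\ell(a,x,\gamma^T)\le\ell(a,x,\gamma)+\ell(a,x,1)$. This gives $r(a;\gamma^T)\le r^M(a;\gamma)+2$.
- If $b>T+H$, then $r(a;\gamma^T)\le1+O(n^{-2})$, because $a^2=O(n)$ by Assumption 1.

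It remains to show that $r^M(a;\gamma)\ge1-C\varepsilon$ in the third case, where $a\ge H/\varepsilon$. Under (P), this follows from $\ell\ge a^2/(1+a^2)$.

Under (S), put $\beta=(a-H)/(a+H)\ge1-2\varepsilon$, and let $0<z\le H$. Suppose that $y_1<y_2$ in $[a-H,a+H]$ both satisfy $|\gamma(y)y-a|\le z$. Then $\gamma(y_2)\ge\gamma(y_1)\ge\beta$, so
$$
2z\ge\gamma(y_2)y_2-\gamma(y_1)y_1\ge\beta(y_2-y_1).
$$
These points therefore lie in an interval of length $2z/\beta$. Hence
$$
\Pr(\sqrt\ell\le z)\le\Pr(\beta|Z|\le z)+\Pr(|Z|>H).
$$
Integrating over $z\in(0,H]$ gives $\mathbb E\min(\ell,H^2)\ge1-C\varepsilon$, which proves (E.1).

Since $R(\gamma^T)\ge R_{\rm MA}\ge s/2$, (E.1) yields
$$
R^M(\gamma)\ge(1-C\varepsilon)R_{\rm MA}.\tag{E.2}
$$
If $\gamma$ is a threshold rule, so is $\gamma^T$, and (E.2) holds with $R_{\rm MS}$ in place of $R_{\rm MA}$.

**Step 2: Upper bounds.** Let $\gamma$ attain $R_{\rm MA}$ or $R_{\rm MS}$. On $\Omega$, every term of $\hat R(\gamma^T)$ equals its truncation at $M$. The truncated terms are independent. By (E.1), their sum has mean at most $(1+C\varepsilon)R(\gamma)$, and its variance is at most $M$ times its mean. Since $M/s=o(\varepsilon^2)$, Chebyshev's inequality gives
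$$
\hat R(\gamma^T)\le\{1+O_p(\varepsilon)\}R(\gamma).
$$

**Step 3: Lower bounds on a finite class.** Divide $[0,\infty)$ into $pn^2$ intervals $I$, each with $\sum_j\Pr(|X_j|\in I)=n^{-2}$. With probability at least $1-1/n$, no interval contains two of the $|X_j|$.

Let $\Lambda$ consist of $0$, $1$, and the numbers
$$
\tfrac12(1+\varepsilon)^{-i},\qquad1-\tfrac12(1+\varepsilon)^{-i},\qquad0\le i\le\frac{2\log n}{\log(1+\varepsilon)}.
$$
Let $\mathcal F$ be the class of $\Lambda$-valued rules that are constant on each interval. Such a rule is determined by at most $|\Lambda|$ jump locations, so $\log|\mathcal F|\le C(\log n)^{5/2}$.

For $\gamma\in\mathcal F$, the Chernoff bound for independent variables in $[0,M]$ gives
$$
\Pr\{\hat R(\gamma)\le(1-\varepsilon)R^M(\gamma)\}\le\exp\{-\varepsilon^2R^M(\gamma)/(2M)\}\le\exp\{-c'(\log n)^3\},
$$
by (E.2) and Assumption 2. By a union bound, with probability tending to one,
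$$
\hat R(\gamma)\ge(1-C\varepsilon)R_{\rm MA}\quad\text{for all }\gamma\in\mathcal F,
$$
and the same holds with $R_{\rm MS}$ for the threshold rules in $\mathcal F$.

When no interval is shared, every threshold rule agrees on the data with a threshold rule in $\mathcal F$. This completes the proof for MS.

**Step 4: Rounding.** Round a general rule away from $1/2$ to the nearest value in $\Lambda$. The result $\tilde\gamma$ is a rule. When no interval is shared, it agrees on the data with a member of $\mathcal F$. It satisfies
$$
|\tilde\gamma-\gamma|\le\varepsilon\min(\gamma,1-\gamma)+n^{-2}.
$$
Under (P), $\min(\gamma,1-\gamma)\sqrt{1+a^2}\le\sqrt\ell$. Under (S),
$$
\min(\gamma,1-\gamma)|Y|\le\sqrt\ell+\min(a,|Z|),
$$
and $\mathbb E\sum_j\min(a_j^2,Z_j^2)\le s$. The triangle inequality and Assumption 1 therefore give
$$
\hat R(\tilde\gamma)^{1/2}\le(1+\varepsilon)\hat R(\gamma)^{1/2}+O_p(\varepsilon\sqrt s),
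$$
uniformly in $\gamma$. Together with Step 3 and $R_{\rm MA}\ge s/2$, this yields $\inf_\gamma\hat R(\gamma)\ge\{1-O_p(\varepsilon)\}R_{\rm MA}$. ∎
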